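# Lipschitz Stability of Impartially Trimmed Optimal Couplings near Regular Distributions

Claude

*Autonomous unpublished manuscript*

**Summary.** On the line, the impartially trimmed Wasserstein distance couples two laws through their quantiles and discards the worst matched fraction α. In $\mathbb R^d$ one can trim the optimal quadratic coupling instead, but outliers also rearrange the pairs that are kept. We bound this effect. Let $P,Q$ have positive Lipschitz densities on bounded convex $C^{1,1}$ domains, and let $T$ be the optimal map between them. Let $\mu,\nu$ be arbitrary laws at total bounded Lipschitz distance η from $P,Q$. Then every cyclically monotone coupling of μ and ν gives mass at most $C\eta/t$ to $\{|y-T(x)|>t\}$, for $0<t\le1$. Its α-trimmed $L_2$ error is therefore at most $C\eta/\sqrt\alpha$ when $\eta\le\alpha/C$. This order is sharp for small α, and without trimming a linear bound fails even for the $L_1$ error. We also obtain Lipschitz stability in $L_p$ with respect to $\mathcal W_p$ for $1<p<\infty$, and error bounds for matched samples which are linear in the amount of adversarial contamination.

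*Keywords*: Impartial trimming, similarity, optimal transportation, robustness, weak type inequality.

## 1. Introduction.

A measure of similarity should not change much when a few observations are corrupted. With this aim Álvarez-Esteban, del Barrio, Cuesta-Albertos and Matrán (2008) replaced the tail trimming of Munk and Czado (1998) by a trimming chosen from the data. For distribution functions $F,G$ on the line their functional is

$$\tau_\alpha(F,G)=\min_{A\subset(0,1),\ |A|=1-\alpha}\ \frac1{1-\alpha}\int_A\big(F^{-1}(s)-G^{-1}(s)\big)^2ds .$$

It is robust for a simple reason. The quantile coupling is optimal for all convex costs at once, so $\int_0^1|F^{-1}-G^{-1}|$ is the Wasserstein distance $\mathcal W_1(F,G)$. Markov's inequality then gives

$$\tau_\alpha(F,G)^{1/2}\le \mathcal W_1(F,G)/\sqrt\alpha. \tag{1}$$

Thus a trimmed quadratic criterion reacts only linearly to a perturbation measured in $\mathcal W_1$.

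The functional has a direct extension to $\mathbb R^d$: take the optimal quadratic coupling and discard its longest pairs. The argument for (1) does not extend, because that coupling is no longer optimal for the cost $|x-y|$. We ask whether the conclusion survives. (Trimming the two laws separately before coupling them, as in Álvarez-Esteban et al. (2011, 2012), leads to a different functional.)

This is a question about stability of optimal transportation. Without regularity of the optimal map, the available bounds are of Hölder type; see Delalande and Mérigot (2023) and Ford (2026). When the optimal map $T$ from $P$ to $Q$ is bi-Lipschitz, a line of work running from Gigli (2011) to Manole et al. (2024) and Balakrishnan and Manole (2025) shows that an optimal coupling π of μ and ν satisfies

$$\|y-T(x)\|_{L_2(\pi)}\le C\big(\mathcal W_2(\mu,P)+\mathcal W_2(\nu,Q)\big). \tag{2}$$

Moving mass ε to a fixed point outside the support makes the right side of order $\sqrt\varepsilon$, and it becomes unbounded as the point recedes. Among related results, Caja-Lopez et al. (2026) treat perturbations with regular densities, González-Sanz et al. (2026) obtain weak-norm bounds for the potential rather than the map, and Avella-Medina and González-Sanz (2024) compute breakdown points. Goldman et al. (2021) linearize the problem when the data are close to Lebesgue measure in $\mathcal W_2$ at all scales. Goldman et al. (2026) prove higher integrability, up to logarithms, for random matchings on the torus.

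We prove an analogue of (1) in every dimension. Regularity is required only of the ideal laws $P$ and $Q$. Both perturbed laws may be discrete, may leave the ideal supports and may have no moments. As far as we know, no bound linear in $\mathcal W_1$ was available in this setting for $d\ge2$. The result is a nonlinear form of the Calderón–Zygmund weak type inequality. The corresponding strong inequality is false, so trimming is necessary in a way that it is not on the line.

Section 2 states the results and shows their sharpness. Section 3 applies them to contaminated samples. The proof of the main theorem is in the Appendix.

## 2. Stability of couplings under impartial trimming.

Throughout, $d\ge2$. A coupling of two probabilities on $\mathbb R^d$ is called *monotone* if its support is cyclically monotone. Monotone couplings always exist (McCann (1995)). Under finite second moments they are exactly the optimal couplings for the quadratic cost.

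DEFINITION 2.1. *For $0<\alpha<1$ let $\mathcal T^\alpha(\pi)$ be the set of probabilities $\pi^*\le\pi/(1-\alpha)$. Given a map $T$, set*

$$\tau_\alpha(\pi;T)=\min_{\pi^*\in\mathcal T^\alpha(\pi)}\int|y-T(x)|^2\,d\pi^*(x,y),\qquad \tau_\alpha(\pi)=\tau_\alpha(\pi;\mathrm{id}).$$

*If $P,Q$ have a unique monotone coupling π, we write $\tau_\alpha(P,Q)=\tau_\alpha(\pi)$.*

On the line this gives $\tau_\alpha(F,G)$. The best trimming keeps the smallest values of the integrand. Hence, if $L^{-1}$ is the quantile function of $|y-T(x)|$ under π,

$$\tau_\alpha(\pi;T)=\frac1{1-\alpha}\int_\alpha^1L^{-1}(1-s)^2\,ds. \tag{3}$$

DEFINITION 2.2. *The pair $(P,Q)$ is regular if $P$ and $Q$ are carried by the closures of bounded open convex sets $\Omega,\Omega'$ with $C^{1,1}$ boundaries, and have densities $f,g$ which are Lipschitz and positive on $\bar\Omega,\bar\Omega'$.*

For a regular pair let $T=\nabla\varphi_0$ be the optimal map from $P$ to $Q$. It is Hölder continuous on $\bar\Omega$ (Caffarelli (1992)). Theorem 1.1 of Chen et al. (2021) states that, for such domains, $\varphi_0\in C^{2,\beta}(\bar\Omega)$ whenever $\det D^2\varphi_0$ is positive and of class $C^\beta(\bar\Omega)$. Applying it twice to $\det D^2\varphi_0=f/g\circ T$ gives $\varphi_0\in C^{2,\beta}(\bar\Omega)$ for every $\beta<1$. In particular $A=D^2\varphi_0$ lies between two positive multiples of the identity, and $T:\bar\Omega\to\bar\Omega'$ is bi-Lipschitz.

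We fix a Lipschitz extension of $T$ to $\mathbb R^d$, the identity if $P=Q$. The letters $C,c$ denote positive constants which depend only on $P$, $Q$ and this extension. Perturbations are measured by

$$d_B(\mu,P)=\inf\{E\min(|U-X|,1):\ U\sim\mu,\ X\sim P\}.$$

This metric is equivalent to the bounded Lipschitz metric. It is at most $\mathcal W_1$ and at most the total variation distance.

THEOREM 2.3. *Let $(P,Q)$ be regular. Let $\mu,\nu$ be any probabilities on $\mathbb R^d$, let π be any monotone coupling of them, and put $\eta=d_B(\mu,P)+d_B(\nu,Q)$. Then*

$$\pi\{(x,y):|y-T(x)|>t\}\le C\eta/t,\qquad 0<t\le1. \tag{4}$$

*Moreover, for $1<p<\infty$,*

$$\|y-T(x)\|_{L_p(\pi)}\le C\,\frac{p^2}{p-1}\big(\mathcal W_p(\mu,P)+\mathcal W_p(\nu,Q)\big). \tag{5}$$

COROLLARY 2.4. *In the setting of Theorem 2.3, if $\eta\le\alpha/C$ then*

$$\tau_\alpha(\pi;T)^{1/2}\le \frac{C\eta}{\sqrt\alpha},\qquad (1-\alpha)\,|\tau_\alpha(\pi)-\tau_\alpha(P,Q)|\le C\eta\log(e/\eta). \tag{6}$$

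*In particular, $\tau_\alpha(\pi)^{1/2}\le C\eta/\sqrt\alpha$ when $P=Q$.*

PROOF. By (4), $L^{-1}(1-s)\le C\eta/s$ for $s\ge\alpha$. Inserting this in (3) gives the first bound.

For the second, let $(U,Z)\sim\pi$, and couple $X\sim P$ with $U$ optimally for $d_B$. Put $\Delta=|Z-U|$, $\Delta_0=|T(X)-X|$ and $M=\sup_{\Omega}|T-\mathrm{id}|$. By (4), $\Pr(|\Delta-\Delta_0|>t)\le C\eta/t$ for $t\le1$. Hence $\Pr(\Delta>M+1)\le\alpha$, and truncating Δ at $M+1$ leaves $\tau_\alpha(\pi)$ unchanged. By (3), the quantity to be bounded is at most

$$E\big|\min(\Delta,M+1)^2-\Delta_0^2\big|\le C\,E\min(|\Delta-\Delta_0|,1)\le C\eta\log(e/\eta).\qquad\square$$

The first bound in (6) has the right order, and it needs the trimming.

PROPOSITION 2.5. *Let $P=Q=\mu$ be uniform on the ball $B(0,3)$, and let $\pi_\nu$ be the optimal coupling of μ and ν.*

*(a) For every sufficiently small α there are laws $\nu\ne P$, arbitrarily close to $P$ in $\mathcal W_1$, with $\tau_\alpha(\pi_\nu)^{1/2}\ge c\,\mathcal W_1(\nu,P)/\sqrt\alpha$.*

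*(b) The ratio $\int|x-y|\,d\pi_\nu\big/\mathcal W_1(\nu,P)$ is unbounded on every $\mathcal W_1$-neighbourhood of $P$.*

PROOF. Convolve the Newtonian kernel with a radial mollifier supported in $B(0,h)$, where $h<1/2$. Multiply the result by a fixed smooth cutoff which equals 1 on $B(0,1)$ and is supported in $B(0,2)$. The resulting function $k$ satisfies

$$\|\Delta k\|_1\le C,\qquad |\nabla\partial_1k(x)|\ge c|x|^{-d}\quad\text{for }h<|x|<1 .$$

For small $s$, the map $\mathrm{id}+s\nabla\partial_1k$ is the gradient of a convex function. It is therefore the optimal map from $P$ to its image ν. The density of ν with respect to $P$ is $1-s\,\partial_1\Delta k+O(s^2)$. Integration by parts against 1-Lipschitz functions gives $\mathcal W_1(\nu,P)\le Cs$, once $s$ is small in terms of $h$.

Since $\int|x-y|\,d\pi_\nu\ge cs\log(1/h)$, (b) follows. For (a) take $h=\alpha^{1/d}$. The displacement exceeds $cs/\alpha$ on an annulus of probability $2\alpha$, so $\tau_\alpha(\pi_\nu)\ge cs^2/\alpha$. □

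REMARK 2.6. For $P=Q$, inequality (5) bounds every moment of the quadratic optimal matching of two samples by the corresponding Wasserstein errors of the samples. A transfer of this kind was conjectured for uniform samples on the cube by D'Achille et al. (2026). Goldman et al. (2026) proved it on the torus up to logarithms, also for non-quadratic costs. Inequality (5) covers only the quadratic cost and the domains of Definition 2.2, but it is deterministic and loses no logarithm.

## 3. Contaminated samples.

Take independent i.i.d. samples of sizes $2\le n\le m$ from $P$ and $Q$. An adversary sees both and replaces at most a fraction ε of each by arbitrary points of $\mathbb R^d$. Let $\hat\pi$ be any optimal quadratic coupling of the resulting empirical measures. Put $r_n=n^{-1/d}$ if $d\ge3$, and $r_n=(\log n/n)^{1/2}$ if $d=2$.

COROLLARY 3.1. *Let $(P,Q)$ be regular, let $v>0$, and suppose that $\delta=r_n+\sqrt{v/n}+\varepsilon$ is at most $\alpha/C$. With probability at least $1-e^{-v}$, whatever the adversary does,*

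$$\tau_\alpha(\hat\pi;T)^{1/2}\le \frac{C\delta}{\sqrt\alpha},\qquad (1-\alpha)\,|\tau_\alpha(\hat\pi)-\tau_\alpha(P,Q)|\le C\delta\log(e/\delta).$$

PROOF. If $P_n,Q_m$ are the clean empirical measures, then $\eta\le\mathcal W_1(P_n,P)+\mathcal W_1(Q_m,Q)+2\varepsilon$. The sum of the two distances has mean at most $Cr_n$ (Bobkov and Ledoux (2021)). By the bounded differences inequality it exceeds its mean by more than $C\sqrt{v/n}$ with probability at most $e^{-v}$. Now apply (6). □

No estimator has a better dependence on ε than the first bound gives. Let $Q^h$ be the translate of $Q$ by a vector $h$ of length $c\varepsilon$, with $c$ so small that the total variation distance is at most $\varepsilon/2$. Its optimal map is $T+h$. Samples from $Q$ and $Q^h$ can be coupled so that, with probability at least $1/2$, the adversary can turn one into the other. For $\alpha\le1/4$ and any coupling $\tilde\pi$, one of $\tau_\alpha(\tilde\pi;T)$ and $\tau_\alpha(\tilde\pi;T+h)$ is at least $|h|^2/16$. So every estimator has root trimmed error of order at least ε, with probability at least $1/4$, in one of the two problems.

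Thus one may match the raw data and trim afterwards, without cleaning the samples first. Our constants are not explicit, so these bounds give rates for the assessment of similarity but not critical values.

## Appendix.

We write $B(z,r)$ for the open ball and $\Omega_r(z)=\bar\Omega\cap B(z,r)$. This set is convex. Its volume is at least $cr^d$ when $z\in\bar\Omega$ and $r\le\operatorname{diam}\Omega$. Fix γ with $\frac12<\gamma<\frac{d+2}{2d+2}$, put $\kappa=2\gamma/(d+2)$, and fix $\beta<1$ close enough to 1 for the second of the following inequalities to hold:

$$1+\kappa>2\gamma,\qquad \gamma(1+\beta)>1. \tag{7}$$

A finite convex function on $\mathbb R^d$ is *admissible* if all its subgradients lie in $\bar\Omega'$. The proof has two parts. The first treats an unperturbed source, and the second reduces the general case to it.

PROPOSITION A.1. *Let φ be admissible, let $X\sim P$ and $Y\sim Q$ be defined on one probability space, and put $J=|\nabla\varphi(X)-Y|$. For all $t>0$ and $q\ge2$,*

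$$P(|\nabla\varphi-T|>Ct)\le\frac Ct\,E[J;J>t]+\Big(\frac{Cq}t\Big)^qE[J^q;J\le t].$$

PROPOSITION A.2. *Let the law of $(U,Z)$ be a monotone coupling, let $X\sim P$ and $Y\sim Q$ be defined on the same space, and put $\ell=\min(|X-U|+|Y-Z|,1)$. There is an admissible φ such that $\|\nabla\varphi(X)-Y\|_p\le C\|\ell\|_p$ for all $1\le p<\infty$.*

Several ingredients are borrowed. Controlling a nonlinear equation pointwise by linear operators follows the pattern of Duzaar and Mingione (2011). The duality argument in Lemma A.3 is in the manner of Avellaneda and Lin (1987). Passing from integral to uniform bounds by monotonicity goes back to Bouchitté et al. (2007). González-Sanz et al. (2026) also test against solutions of the linearized Neumann problem. Lemma A.5 is the usual consequence of the harmonic approximation theorem of Goldman et al. (2021), and Lemma A.4 iterates it as they do.

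PROOF (OF THEOREM 2.3). Let $(U,Z)\sim\pi$. By gluing, attach $X\sim P$ to $U$ and $Y\sim Q$ to $Z$, optimally for $d_B$. Then $E\ell\le\eta$. Take φ from Proposition A.2 and let $J$ be as in Proposition A.1. We have

$$|Z-T(U)|\le|Z-Y|+J+|\nabla\varphi(X)-T(X)|+C|X-U|. \tag{8}$$

Proposition A.1 with $q=2$ gives $P(|\nabla\varphi-T|>t)\le C\,EJ/t\le C\eta/t$. Markov's inequality for $J$ and ℓ handles the other terms when $t\le1$. This proves (4).

For (5), attach $X$ and $Y$ optimally for $\mathcal W_p$. Integrating Proposition A.1, with $q=p+1$, against $pt^{p-1}dt$ gives

$$\|\nabla\varphi-T\|_{L_p(P)}^p\le C^p\Big(\frac{Cp}{p-1}+p\,\big(C(p+1)\big)^{p+1}\Big)EJ^p .$$

Take $p$-th roots and use (8) and Proposition A.2. □

### The unperturbed source.

Put $a=fA^{-1}$, a symmetric, uniformly elliptic matrix field of class $C^\beta(\bar\Omega)$. For $z\in\bar\Omega$ and $r>0$, let $\mathcal K(z,r)$ be the set of functions $k$ which vanish outside $\Omega_r(z)$ and satisfy $\int k=0$ and $|k|\le r^{-d-1}$. Let $\zeta_k\in H^1(\Omega)$ solve the Neumann problem

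$$\int_\Omega a\nabla\zeta_k\cdot\nabla\chi=\int_\Omega k\chi\qquad\text{for all }\chi\in H^1(\Omega).$$

For a finite vector measure $\mathbf m$ on $\bar\Omega$, define

$$\mathcal G\mathbf m(z)=\sup_{r>0}\ \sup_{k\in\mathcal K(z,r)}\Big|\int\nabla\zeta_k\cdot d\mathbf m\Big|.$$

This function is lower semicontinuous. We identify a vector field $F$ with the measure $F\,dx$.

LEMMA A.3. *(i) If $k\in\mathcal K(z,r)$ and $x,x'\in\bar\Omega$ satisfy $0<|x-x'|\le(r+|x-z|)/2$, then*

$$|\nabla\zeta_k(x)|+\frac{|\nabla\zeta_k(x)-\nabla\zeta_k(x')|}{|x-x'|^\beta}\le C(r+|x-z|)^{-d-\beta}.$$

*(ii) We have $|\{\mathcal G\mathbf m>t\}|\le C|\mathbf m|(\bar\Omega)/t$, and $\|\mathcal GF\|_q\le Cq\|F\|_q$ for $q\ge2$.*

PROOF. For $F\in L_2$, let $h_F$ solve $\int a\nabla h_F\cdot\nabla\chi=\int F\cdot\nabla\chi$ for all $\chi\in H^1(\Omega)$. Then $\|\nabla h_F\|_2\le C\|F\|_2$, and

$$\int F\cdot\nabla\zeta_k=\int k\,h_F. \tag{9}$$

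We use the local Schauder estimate for the conormal problem (Lieberman (2013), Chapter 5). If $\rho\le2\operatorname{diam}\Omega$ and ζ solves the Neumann problem with right side $k$ locally in $\Omega_{2\rho}(x)$, then

$$\sup_{\Omega_\rho(x)}|\nabla\zeta|+\rho^\beta[\nabla\zeta]_{C^\beta(\Omega_\rho(x))}\le C\Big(\rho^{-d/2}\|\nabla\zeta\|_{L_2(\Omega_{2\rho}(x))}+\rho\sup_{\Omega_{2\rho}(x)}|k|\Big). \tag{10}$$

(i) We may assume $r\le r_*=2\operatorname{diam}\Omega$, because $\mathcal K(z,r)=(r_*/r)^{d+1}\mathcal K(z,r_*)$ for larger $r$. Put $\rho=\max(r,|x-z|/4)$ and $F=\nabla\zeta_k\,I_{\Omega_{2\rho}(x)}$. We claim that $\|F\|_2\le C\rho^{-d/2}$.

If $\rho=r$, this follows from the energy identity and Poincaré's inequality on $\Omega_r(z)$. Otherwise $F$ vanishes on $\Omega_{2\rho}(z)$, and (9) and (10) give

$$\|F\|_2^2=\int kh_F\le C\sup_{\Omega_r(z)}|\nabla h_F|\le C\rho^{-d/2}\|F\|_2 .$$

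In both cases $|k|\le\rho^{-d-1}$ on $\Omega_{2\rho}(x)$. So (10) gives $|\nabla\zeta_k(x)|\le C\rho^{-d}$, and the Hölder bound for $|x-x'|<\rho$. For the remaining $x'$ use the gradient bound at both points. Finally, ρ is bounded and comparable to $r+|x-z|$.

(ii) By (9) and Poincaré's inequality, $\mathcal GF$ is at most $C$ times the Hardy–Littlewood maximal function of $|\nabla h_F|$. Hence $\mathcal G$ is bounded on $L_2$. If $F$ has mean zero and vanishes outside $\Omega_h(x)$, then (i) gives

$$\mathcal GF(z)\le Ch^\beta|z-x|^{-d-\beta}\|F\|_1\qquad\text{for }|z-x|\ge2h .$$

These two facts and the Calderón–Zygmund decomposition on the doubling space $\bar\Omega$ give the weak type bound for $F\in L_1$ (Stein (1993), Chapter I). It extends to measures by weak approximation and Fatou's lemma, since each $\nabla\zeta_k$ is continuous on $\bar\Omega$.

Taking derivatives of mollifiers for $k$ in (9) shows that $|\nabla h_F|\le C\mathcal GF$ a.e. So the symmetric operator $F\mapsto\nabla h_F$ is also of weak type $(1,1)$. Interpolation and duality bound its $L_q$ norm by $Cq$ for $q\ge2$. The maximal theorem completes the proof. □

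PROOF (OF PROPOSITION A.1). At points of Ω where φ is differentiable, put $\Theta=T^{-1}\circ\nabla\varphi$ and $v(x)=\Theta(x)-x$. Let $u=\varphi-\varphi_0$. Then $|\nabla u|\le C|v|$ and

$$|A^{-1}\nabla u-v|\le C|v|^{1+\beta}. \tag{11}$$

Put $X_0=T^{-1}(Y)$, $X_1=\Theta(X)$ and $X_s=(1-s)X_0+sX_1$. Then $X_0\sim P$ and $|X_1-X_0|\le CJ$. For bounded χ,

$$\Lambda(\chi):=\int(\chi\circ\Theta-\chi)\,dP=E[\chi(X_1)-\chi(X_0)].$$

Fix $t$. Define a vector measure $\mathbf m$, a vector field $F$ and a positive measure σ by

$$\int\xi\cdot d\mathbf m=E\Big[\int_0^1\xi(X_s)\cdot(X_1-X_0)\,ds;\ J>t\Big],\qquad \int\xi\cdot F=E[\xi(X_0)\cdot(X_1-X_0);\ J\le t],$$

$$\sigma(B)=E[J\,(I_B(X_0)+I_B(X_1));\ J>t].$$

Call $z\in\Omega$ *good* if $\mathcal G\mathbf m(z)\le t$, $\mathcal GF(z)\le t$ and $\sigma(\Omega_r(z))\le tr^d$ for all $r>0$. Jensen's inequality gives $\|F\|_q^q\le C^qE[J^q;J\le t]$. By Lemma A.3 and the maximal theorem, the probability of the points which are not good is at most the right side of the proposition. It remains to show that $|v(z)|\le Ct$ at each good point of differentiability.

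Fix such a point and write $\Omega_r=\Omega_r(z)$. Let $K$ be a large constant, chosen at the end; until then no constant depends on it. For $r\ge Kt$,

$$|\Lambda(\chi)|\le Ctr^d\operatorname{Lip}(\chi)\quad\text{if }\chi=0\text{ outside }\Omega_{2r}, \tag{12}$$

$$|\Lambda(\zeta_k)|\le Ct\quad\text{if }k\in\mathcal K(z,r). \tag{13}$$

In (12), the event $J>t$ is controlled by σ, and the event $J\le t$ contributes only when $X_0\in\Omega_{3r}$. In (13), Lemma A.3(i) shows that $\Lambda(\zeta_k)$ differs from $\int\nabla\zeta_k\cdot d\mathbf m+\int\nabla\zeta_k\cdot F$ by at most $Ct^{1+\beta}\int(r+|x-z|)^{-d-\beta}dx\le Ct$.

We claim that

$$\int_{\Omega_r}|v|^2\le r^{d+2}(t/r)^{2\gamma}\qquad\text{for all }r\ge Kt. \tag{14}$$

This holds for large $r$, because $v$ is bounded. So it suffices to prove it at a radius $r\ge Kt$, assuming it at all radii $\rho\ge2r$. It then holds at all $\rho\ge r$ with an extra factor $2^{d+2}$.

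*Step 1: a uniform bound.* Call $(x,\xi)\in\bar\Omega^2$ *matched* if $x$ minimizes $x'\mapsto\varphi(x')-x'\cdot T(\xi)$ over $\bar\Omega$. Every ξ belongs to a matched pair, and $(x,\Theta(x))$ is matched. Two matched pairs satisfy $(x'-x)\cdot(T(\xi')-T(\xi))\ge0$.

Let $(x,\xi)$ be matched, with length $l=|x-\xi|$ and midpoint $w$. Uniform convexity of $\varphi_0$ gives

$$(x'-x)\cdot(T(x')-T(\xi))\le-cl^2\qquad\text{for }x'\in\Omega_{cl}(w).$$

Since $(x'-x)\cdot(T(\Theta(x'))-T(\xi))\ge0$, we get $|v|\ge cl$ a.e. on that set. If $x$ or ξ lies in $\Omega_\rho$, where $\rho\ge r$, it follows that $l^{d+2}\le C(\rho+l)^{d+2}(t/\rho)^{2\gamma}$. For large $K$ this implies

$$|x-\xi|\le C\rho(t/\rho)^\kappa\le\rho/2. \tag{15}$$

*Step 2: the oscillation of $u$.* Let $k\in\mathcal K(z,4r)$. Then $\int ku=\int\nabla\zeta_k\cdot A^{-1}\nabla u\,dP$. By (15), $|v(x)|\le(r+|x-z|)/2$. Hence (11) and Lemma A.3(i) give

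$$\Big|\int ku-\Lambda(\zeta_k)\Big|\le C\int_\Omega\frac{|v(x)|^{1+\beta}\,dx}{(r+|x-z|)^{d+\beta}}\le C\sum_{j\ge0}2^jr\Big(\frac t{2^jr}\Big)^{\gamma(1+\beta)}\le Ct .$$

Here we used Hölder's inequality on each $\Omega_{2^jr}$, the induction hypothesis and (7). With (13) we obtain $|\int ku|\le Ct$ for all such $k$. After adding a constant to φ, duality gives

$$\int_{\Omega_{4r}}|u|\le Ctr^{d+1}. \tag{16}$$

*Step 3: an energy inequality.* Put

$$D(x,\xi)=\varphi_0(x)-\varphi_0(\xi)-T(\xi)\cdot(x-\xi),\qquad V(\xi)=\min_{x\in\bar\Omega}\{u(x)+D(x,\xi)\}.$$

The function $D$ is comparable to $|x-\xi|^2$, and the minimum is attained exactly at matched pairs. Thus

$$V\le u,\qquad V(\Theta(x))=u(x)+D(x,\Theta(x)). \tag{17}$$

Let $s=r(t/r)^\kappa$, so that $t\le s\le r$. Since $\nabla_\xi D=A(\xi)(\xi-x)$, (15) gives $V(\xi')-V(\xi)\le C|\xi'-\xi|(s+|\xi'-\xi|)$ on $\Omega_{5r}$. Subdividing segments, we see that $V$ is $Cs$-Lipschitz there.

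Let $\omega(x)=\min\{1,(2-|x-z|/r)_+\}$. We check that $\operatorname{Lip}(\omega V)\le Cs$. If $r\ge\operatorname{diam}\Omega$, then $\omega=1$ on $\bar\Omega$ and there is nothing to prove. Otherwise (16) provides a point of differentiability $x\in\Omega_r$ with $|u(x)|\le Ctr$. By (15) and (17), $|V(\Theta(x))|\le Csr$. Hence $|V|\le Csr$ on $\Omega_{5r}$, which gives the bound.

By (15), $\omega\circ\Theta\ge1/2$ on $\Omega_r$. So (17) yields

$$c\int_{\Omega_r}|v|^2\le\int\omega(\Theta(x))\,D(x,\Theta(x))\,dP(x)\le\Lambda(\omega V)+\int(\omega-\omega\circ\Theta)\,u\,dP .$$

The first term on the right is at most $Cstr^d$ by (12). By (15), $\omega-\omega\circ\Theta$ vanishes outside $\Omega_{4r}$ and is bounded by $Cs/r$. So (16) gives the same bound for the second term. Therefore

$$\int_{\Omega_r}|v|^2\le Cr^{d+2}(t/r)^{1+\kappa}.$$

Since $1+\kappa>2\gamma$, this proves (14) if $K$ is large. Finally, (15) with $\rho=Kt$ gives $|v(z)|\le Kt$. □

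### Reduction to the unperturbed source.

We use the notation of Proposition A.2. Let π be the law of $(U,Z)$, with marginals $\mu,\nu$ and support Γ. Let $\pi^\circ$ be its restriction to $\Gamma^\circ=\Gamma\cap(\bar\Omega\times\bar\Omega')$. Rockafellar's construction gives a supremum φ of affine functions with slopes in $\bar\Omega'$ such that $\Gamma^\circ\subset\partial\varphi$. This φ is admissible. (If $\Gamma^\circ$ is empty, take any admissible φ.) We now define

$$\sigma(B)=E[\ell\,(I_B(X)+I_B(U))],\qquad\sigma'(B)=E[\ell\,(I_B(Y)+I_B(Z))].$$

LEMMA A.4. *There are constants $R,\lambda,\eta_0\in(0,1)$ with the following property. Let $E\ell\le\eta_0$, $x_0\in\bar\Omega$, $y_0\in\bar\Omega'$ and $0<\rho\le R$. Suppose that $(x_0,y_0)$ is within distance $\lambda\rho$ of Γ, and that*

$$\sigma(B(x_0,r))+\sigma'(B(y_0,r))\le\lambda(\rho/r)^{1/2}r^{d+1}\qquad\text{for all }r\ge\rho. \tag{18}$$

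*Then $|y-y_0|\le C\rho$ for every $y\in\partial\varphi(x_0)$.*

PROOF (OF PROPOSITION A.2). The variable $J=|\nabla\varphi(X)-Y|$ is at most $\operatorname{diam}\Omega'$, so we may assume $E\ell\le\eta_0$. For $j\ge0$ put $a_j=\lambda2^{-j/2}/4$ and

$$\rho_j(x)=\sup\{r>0:\sigma(B(x,r))>a_jr^{d+1}\},$$

with $\sup\emptyset=0$. Define $\rho_j'$ in the same way from $\sigma'$, and set

$$\rho^*=\ell/\lambda+\sum_{j\ge0}2^{-j}\big(\rho_j(X)+\rho'_j(Y)\big).$$

If $\rho^*<\rho\le R$, the hypotheses of Lemma A.4 hold at $(x_0,y_0)=(X,Y)$. Indeed, a radius $r\in[2^j\rho,2^{j+1}\rho)$ exceeds $\rho_j(X)$ and $\rho_j'(Y)$, and $2a_j\le\lambda(\rho/r)^{1/2}$. Hence $J\le C\rho^*$ when $\rho^*<R$. The same bound is trivial when $\rho^*\ge R$. Since $\sum_j2^{-j}/a_j<\infty$, it suffices to prove

$$\|\rho_j(X)\|_p\le C\|\ell\|_p/a_j, \tag{19}$$

the argument for $\rho_j'(Y)$ being the same.

The Vitali covering lemma gives disjoint balls $B_i$, of radii $r_i$, with $\sigma(B_i)>a_jr_i^{d+1}$ and the following property: every $x$ with $\rho_j(x)>0$ lies in some $3B_i$ for which $\rho_j(x)\le4r_i$. Thus $E\rho_j(X)^p\le C4^p\sum_ir_i^{d+p}$.

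Since σ has mass at most 2, we have $a_jr_i\le2$. For small $c$, the event $\ell\le ca_jr_i$ therefore contributes to $\sigma(B_i)$ only when $X\in2B_i$, and its contribution is at most $a_jr_i^{d+1}/2$. It follows that

$$\tfrac12a_jr_i^{d+1}\le(ca_jr_i)^{1-p}\,E[\ell^p(I_{B_i}(X)+I_{B_i}(U))].$$

Summing the resulting bounds on $r_i^{d+p}$ proves (19). □

The proof of Lemma A.4 uses the following elementary fact.

(M) *Let $|x-y|>r$, and let $w$ be a point of the segment $[x,y]$ at distance $r/2$ from one endpoint. If $x'$ and $y'$ are within $r/10$ of $w$, then $(x'-x)\cdot(y'-y)<0$.*

Write $B_r=B(0,r)$. Let Π be a finite measure with compact, cyclically monotone support and marginals $\Pi^1,\Pi^2$. Put

$$\mathcal E(\Pi)=\int_{\{x\in B_6\text{ or }y\in B_6\}}|x-y|^2d\Pi,\qquad\mathcal D(\Pi)=\max_{i=1,2}\ \sup_\chi\Big|\int\chi\,d\Pi^i-\int\chi\,dx\Big|,$$

where χ runs over the 1-Lipschitz functions vanishing outside $B_7$. Chebyshev's inequality gives the next fact.

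(N) *Given $h>0$, if $\mathcal E(\Pi)+\mathcal D(\Pi)$ is small enough, then every $w\in B_5$ is within $h$ of both members of some pair in the support of Π.*

LEMMA A.5. *There is $\theta\in(0,1/100)$, depending only on $d$, with the following property. If $\mathcal E=\mathcal E(\Pi)$ and $\mathcal D=\mathcal D(\Pi)$ are small enough, there are a vector $b$ and a symmetric matrix $M$ such that $\det M=1$ and*

$$|b|^2+|M-I|^2\le C(\mathcal E+\mathcal D^{1/2}),\qquad\mathcal E(\Pi')\le\tfrac12\mathcal E+C\mathcal D^{1/2}.$$

*Here $\Pi'$ is $\theta^{-d}$ times the image of Π under $(x,y)\mapsto(Mx/\theta,\ M^{-1}(y-b)/\theta)$.*

PROOF. Let $c_i=\Pi^i(B_6)/|B_6|$ and

$$D_0=\sum_{i=1,2}\Big(\mathcal W_2^2\big(\Pi^i|_{B_6},\,c_i\,dx|_{B_6}\big)+(c_i-1)^2/c_i\Big).$$

Theorem 1.4 of Goldman et al. (2021) states the following. For every small $e>0$, if $\mathcal E+D_0$ is small enough in terms of $e$, there is a function Φ with constant Laplacian on $B_3$ such that

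$$\int_{\{x\in B_1\text{ or }y\in B_1\}}|y-x-\nabla\Phi(x)|^2d\Pi\le e\,\mathcal E+C_eD_0,\qquad\sup_{B_2}\big(|\nabla\Phi|^2+|D^2\Phi|^2\big)\le C(\mathcal E+D_0). \tag{20}$$

The last constant depends only on $d$.

Approximate $I_{B_6}$ from above and below by cutoffs of width $\mathcal D^{1/2}$. This shows that $|\int_{B_6}\chi\,d\Pi^i-\int_{B_6}\chi\,dx|\le C\mathcal D^{1/2}$ for 1-Lipschitz χ with $|\chi|\le6$. Kantorovich duality, together with $\mathcal W_2^2\le12\mathcal W_1$ on $B_6$, gives $D_0\le C\mathcal D^{1/2}$. Put $S=\mathcal E+\mathcal D^{1/2}$ and $S'=e\mathcal E+C_e\mathcal D^{1/2}+S^2$.

Let $c_0=\Delta\Phi$, and fix $\chi\in C_c^\infty(B_1)$ with integral 1. Taylor's formula gives $|\int\nabla\chi(x)\cdot(y-x)\,d\Pi|\le C(\mathcal D+\mathcal E)$. Also $\int\nabla\chi\cdot\nabla\Phi\,d\Pi^1=-c_0+O(\mathcal D)$. With (20) we get $c_0^2\le CS'$.

Take $b=\nabla\Phi(0)$, $N=D^2\Phi(0)-(c_0/d)I$ and $M=\exp(N/2)$. By (M) and (N), pairs of the support with a member in $B_1$ have length at most θ when $S$ is small. So the pairs which contribute to $\mathcal E(\Pi')$ have $|x|\le9\theta$, and their total mass is at most $C\theta^d$. Since $\nabla\Phi$ is harmonic, they satisfy

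$$|y-b-M^2x|\le|y-x-\nabla\Phi(x)|+C\big(\theta^2S^{1/2}+|c_0|+S\big).$$

Hence $\mathcal E(\Pi')\le C\theta^2S+C\theta^{-d-2}S'$. Choose θ, then $e$, and then the smallness threshold. □

PROOF (OF LEMMA A.4). We take $R$ small, and then λ and $\eta_0$ small in terms of $R$. The constants $C$ below do not depend on these choices.

*Step 1: consequences of the hypotheses.* We may arrange that

$$|y_0-T(x_0)|\le R^{d+1},\qquad\sup_{\Gamma^\circ}|y-T(x)|\le R^{d+1},\qquad\pi(\Gamma\setminus\Gamma^\circ)\le R^{d+1}. \tag{21}$$

To see this, consider a sequence of couplings with $E\ell\to0$. Every weak limit is a monotone coupling of $P$ and $Q$, so it is the one induced by $T$. This gives the third bound. It also shows that each point of the graph of $T$ over $\bar\Omega$ is a limit of points of the supports. Any limit $(x,T(\xi))\in\bar\Omega\times\bar\Omega'$ of points of the supports therefore satisfies $(x'-x)\cdot(T(x')-T(\xi))\ge0$ for all $x'\in\bar\Omega$. Taking $x'=(x+\xi)/2$ gives $x=\xi$. Compactness now yields the first two bounds.

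Put $\lambda_r=\lambda^{1/2}(\rho/r)^{1/4}$, and let $\rho\le r\le1/2$. Suppose that χ is $1/r$-Lipschitz on $\bar\Omega$, is bounded by 1 and vanishes outside $B(x_0,r)$. Then

$$\mu(B(x_0,2r)\setminus\bar\Omega)+\Big|\int_{\bar\Omega}\chi\,d(\mu-P)\Big|\le C\lambda_rr^d. \tag{22}$$

Indeed, suppose $U\in B(x_0,2r)\setminus\bar\Omega$. Either $\ell>r\lambda_r$, or $X$ lies in $B(x_0,3r)$ within distance $r\lambda_r$ of $\partial\Omega$. Each case has probability at most $C\lambda_rr^d$, the first by (18). This bounds the first term. For the second, extend χ to a bounded $C/r$-Lipschitz function vanishing outside $B(x_0,2r)$, and use (18) and the first term. The same estimate holds for ν and $Q$ around $y_0$.

*Step 2: reflection at the boundary.* Let $C_1$ be a large constant. If $\operatorname{dist}(x_0,\partial\Omega)>C_1R$, put $H=H'=\mathbb R^d$. Otherwise let $\bar x$ and $\bar y$ be boundary points of Ω and $\Omega'$ nearest to $x_0$ and $y_0$. Let $H\supset\Omega$ and $H'\supset\Omega'$ be the closed supporting half-spaces at these points, with inner unit normals $n$ and $n'$.

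There is an affine map $\tilde T$, whose linear part $\tilde A$ is symmetric and close to $A(x_0)$, such that

$$\tilde T(H)=H',\qquad\det\tilde A=f(x_0)/g(y_0),\qquad|\tilde T(x)-T(x)|\le C(R+|x-x_0|)^{1+\beta}\ \text{ on }\bar\Omega. \tag{23}$$

In the first case take $\tilde T(x_0)=T(x_0)$, and let $\tilde A$ be the appropriate multiple of $A(x_0)$.

In the second case $|\bar y-T(\bar x)|\le CR$. As $T$ maps $\partial\Omega$ onto $\partial\Omega'$, the matrix $A(\bar x)$ sends the inner normal at $T(\bar x)$ to a positive multiple of $n$. Normals are Lipschitz, so $A(\bar x)n'$ differs from that multiple by a vector $w$ with $|w|\le CR$. Subtract $w\otimes n'+n'\otimes w-(w\cdot n')\,n'\otimes n'$ from $A(\bar x)$, and multiply by a scalar $1+O(R)$ to fix the determinant. This defines $\tilde A$, with $\tilde An'$ a positive multiple of $n$. Let $\tilde T(\bar x)$ be the projection of $T(\bar x)$ on $\partial H'$, which is within $CR^2$ of $T(\bar x)$. Then (23) holds.

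Change variables by

$$x\mapsto\tilde A^{1/2}(x-x_0),\qquad y\mapsto\tilde A^{-1/2}(y-\tilde T(x_0)),$$

and divide all masses by $f(x_0)(\det\tilde A)^{-1/2}$. This preserves cyclical monotonicity and distorts distances by bounded factors. Both $H$ and $H'$ become one set $\hat H$. The point $x_0$ becomes 0, and $y_0$ becomes a point $\hat y_0\in\hat H$ with $|\hat y_0|\le CR^{1+\beta}$. The transformed densities equal 1 at these two points.

If $\hat H$ is a half-space, we *double* a measure by adding its mirror image in $\partial\hat H$; for a coupling, both members of each pair are reflected. If $\hat H=\mathbb R^d$, doubling does nothing. Let $\hat\pi$ be the double of the transformed $\pi^\circ$. Its support is cyclically monotone, because folding onto $\hat H$ is 1-Lipschitz and preserves the length of each of its pairs.

The $C^{1,1}$ condition, or the choice of $C_1$ in the interior case, gives $|(H\setminus\Omega)\cap B(x_0,r)|\le Cr^{d+1}$ at the radii that we need, and likewise for $\Omega'$. Folding maps any ball centred in $\hat H$ into itself. So the densities $\hat f,\hat g$ of the transformed and doubled $P,Q$ satisfy

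$$\int_{B(0,r)}|\hat f-1|+\int_{B(\hat y_0,r)}|\hat g-1|\le Cr^{d+1},\qquad r\le10R. \tag{24}$$

From now on pairs are written in the new variables. We call the pairs of $\Gamma^\circ$ *original*.

*Step 3: flat radii.* Say that $r$ is *flat with shift $b$* if, for every $w\in B_{5r}$, the support of $\hat\pi$ contains a pair $(x',y')$ with $x'$ and $y'-b$ within $r/100$ of $w$. Flatness has the following consequence.

(F) *Let $x$ and $y$ be within $r/100$ of $\hat H$, and suppose that $(x'-x)\cdot(y'-y)\ge0$ for all original pairs. If $\min(|x|,|y-b|)\le3r$, then $|y-b-x|\le r$.*

Suppose not. Take $w\in[x,y-b]$ at distance $r/2$ from an endpoint of norm at most $3r$. By (M), we get a contradiction if we find an original pair with $x'$ and $y'-b$ within $r/10$ of $w$. Note that a pair in the support of $\hat\pi$ is original whenever $x'$ is interior to $\hat H$. So if $B_{4r}\subset\hat H$, flatness at $w$ is enough.

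Otherwise $\partial\hat H$ meets $B_{4r}$. Apply flatness at a point on each side of $\partial\hat H$, at distance $2r/100$ from it. The two members of a pair lie on the same closed side, so the normal component of $b$ is at most $3r/100$ in absolute value. Hence $w$ is within $4r/100$ of $\hat H$. Move $w$ by $6r/100$ along the inner normal. Flatness at the new point gives the required original pair, and (F) follows.

*Step 4: iteration.* Put $r_j=\theta^jR$. Let $\Pi_0$ be $R^{-d}$ times the image of $\hat\pi$ under $(x,y)\mapsto(x/R,y/R)$. By (21), (22), (23) and (24),

$$\mathcal E(\Pi_0)\le CR^{2\beta},\qquad\mathcal D(\Pi_0)\le C(R+\lambda_R).$$

Define $\Pi_{j+1}=\Pi_j'$ by Lemma A.5. Then $\Pi_j$ is $r_j^{-d}$ times the image of $\hat\pi$ under

$$(x,y)\mapsto\big(M_jx/r_j,\ M_j^{-\top}(y-b_j)/r_j\big).$$

Here $M_0=I$, $b_0=0$, $M_{j+1}=MM_j$ and $b_{j+1}=b_j+r_jM_j^\top b$, where $M$ and $b$ are provided by the lemma at step $j$. We show by induction that, as long as $r_j\ge\rho$, the construction can proceed and

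$$\mathcal D(\Pi_j)\le C(r_j+\lambda_{r_j}). \tag{25}$$

Assume this up to index $j$. The recursion in Lemma A.5 and summation of geometric series give

$$\sum_{i\le j}\big(\mathcal E(\Pi_i)^{1/2}+\mathcal D(\Pi_i)^{1/4}\big)\le C\big(R^\beta+R^{1/4}+\lambda^{1/8}\big).$$

The right side is as small as we wish, uniformly in $j$. So Lemma A.5 applies to $\Pi_j$, the matrices $M_j$ and $M_{j+1}$ are as close to $I$ as we wish, and $|b_{j+1}-b_j|\le r_j/10$. By (N), $r_j$ is flat with shift $b_j$. Applying (F) to the pair of Γ which is close to $(0,\hat y_0)$ gives

$$|\hat y_0-b_j|\le1.1\,r_j. \tag{26}$$

The test functions in $\mathcal D(\Pi_{j+1})$ therefore correspond to bounded $C/r_j$-Lipschitz functions which vanish outside $B(0,1.5r_j)$, for the first marginal, or outside $B(\hat y_0,1.5r_j)$, for the second. Estimates (22) and (24) compare the doubles of $\mu|_{\bar\Omega}$ and $\nu|_{\bar\Omega'}$ with Lebesgue measure on these balls, with error $C(r_j+\lambda_{r_j})r_j^d$.

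It remains to bound the mass lost in passing from π to $\pi^\circ$. This is the probability that $(U,Z)\notin\Gamma^\circ$ while one of its members lies in the corresponding ball. The part on which $\ell>cr_j$ is at most $C\lambda_{r_j}r_j^d$ by (18). If $\ell\le cr_j$, with $c$ small, then (F) applies to the pair, in view of (26). It shows that $U\in B(x_0,Cr_j)$ and $Z\in B(y_0,Cr_j)$ in the old variables. One of them lies outside the closure of its domain, so (22) bounds this part by $C\lambda_{r_j}r_j^d$ too. This proves (25) at index $j+1$, with a constant that does not depend on the one in the induction hypothesis.

Finally, take the last $j$ with $r_j\ge\rho$, so that $r_j<\rho/\theta$. Let $y\in\partial\varphi(x_0)$, and let $\hat y$ be its image in the new variables. Since $y\in\bar\Omega'$ and $\Gamma^\circ\subset\partial\varphi$, (F) applies to $(0,\hat y)$ and gives $|\hat y-b_j|\le r_j$. With (26) we conclude that $|y-y_0|\le C\rho$. □
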